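# Per-Flow Bounds at a Single Min-Plus Server With Staircase Curves Are NEXPTIME-Hard to Improve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Calculus (NC) derives delay and backlog bounds from arrival and service curves. Hamscher, Constantin and Schmitt extended it to flows that share a server offering only a *min-plus* service curve. They pair a negative residual service curve with a minimal arrival curve, and their tightness results take that residual curve as given. We ask how far their bounds can be improved for the shared server itself, under blind multiplexing and for staircase curves with binary-encoded parameters.

For every fixed $\varepsilon\in(0,1)$, we construct instances with a periodic flow of interest and two cross flows on which both of their bounds equal a number $Z$. It is NEXPTIME-hard to tell whether the worst-case delay and backlog both equal $Z$ or are both at most $Z^\varepsilon$. Without any complexity-theoretic assumption, it follows that every polynomial-time analysis fails to improve the bounds at all on infinitely many instances where they are exponentially loose.

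We also treat two patterns of application. (1) For the service curve of a finite shared buffer with two cross flows, approximating the delay within a constant below $3/2$ is NEXPTIME-hard. (2) With one cross flow, the exact problem is EXPTIME-complete, but a constant-factor delay bound is efficiently computable when only a fixed number of given steps of the service curve matter.

## I. Introduction

Network Calculus (NC) turns envelopes on traffic and service into worst-case guarantees [2], [3]. Its bounds are usually cheap to evaluate, and much work has gone into making them more accurate while keeping them cheap.

Per-flow bounds at a shared server traditionally require a strict service curve. Hamscher, Constantin and Schmitt [1] removed this requirement. Their *MinAC analysis* subtracts the cross traffic from a min-plus service curve and accepts a residual curve that is partially negative and decreasing. A minimal arrival curve for the flow of interest (foi) then yields a finite delay bound. Bouillard [4, Thm. 4] has since shown that the positive part of the residual curve may be used when the aggregate service curve is sub-additive.

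The tightness theorems in [1] concern one flow and a given residual curve. They leave open how much is lost in forming that curve, and whether a better analysis could recover the loss. For strict service curves, losses due to residual curves [5] led to exact optimization methods. With concave arrival curves and convex service curves, the exact delay is computable in polynomial time in tandems and is NP-hard in general feed-forward networks [6]. FIFO networks admit exact mixed-integer programs of exponential size [7]. On one processor, static-priority response times are NP-hard to compute [8]. The hardness results in [6], [8] are the closest ones we know. Both use an unbounded number of flows or tasks, and they exclude efficient algorithms only if $\mathrm P\ne\mathrm{NP}$.

In this report, we prove an unconditional lower bound for one server and three flows. The MinAC analysis checks, for each instant separately, whether some cross traffic can keep the foi waiting. An actual delay requires one traffic pattern that does so at all instants. A min-plus server can justify each instant by a different past window, and the arrival curves tie these windows together. We show that such ties can encode an exponentially long computation.

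All results assume blind multiplexing and binary-encoded staircase curves (Def. 4). Our contributions are:

- With two cross flows, it is NEXPTIME-hard to distinguish instances on which the MinAC delay and backlog bounds are exact from instances on which they are exponentially loose (Sect. III). The resulting barrier applies to polynomial-time algorithms, short certificates and polynomial-size mixed-integer programs.
- With two cross flows, a hardness gap approaching $3/2$ holds for the finite shared buffer service curve of [1] with a pure delay in the loop (Sect. IV-A).
- With one cross flow, deciding whether the MinAC delay bound is exact is EXPTIME-complete. However, given the set $S$ of relevant steps of the service curve, a bound within a factor $2|S|+1$ of the worst-case delay is computable in polynomial time (Sect. IV-B). Our hard instances with two cross flows have bounded $|S|$, so the second cross flow is necessary there.

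## II. Background

### A. Mathematical Background

We write $\wedge$ for the minimum and $\vee$ for the maximum. We need a standard fact about shortest paths.

**Lemma 1 (Difference Constraints).** *Consider finitely many constraints $\phi(w)-\phi(u)\le c$ on $\ell$ real variables, with integer constants $|c|\le C$.*

*(a) If the relaxed constraints $\phi(w)-\phi(u)<c+1/\ell$ are solvable, then the original ones have an integer solution with values in $[-(\ell-1)C,0]$.*

*(b) If the constraints $\phi(w)-\phi(u)<c$ are solvable, then the constraints $\phi(w)-\phi(u)\le c-1/\ell$ have a solution with values in $[0,\ell(C+1)]$.*

*Proof.* Draw an arc of weight $c$ from $u$ to $w$ for each constraint. A simple cycle has at most $\ell$ arcs and an integer weight. Summing the assumed inequalities along it shows that its weight is at least $0$ in (a) and at least $1$ in (b). In (b), the weight therefore stays non-negative when each arc is lowered by $1/\ell$. Without negative cycles, the least weight of a possibly empty path ending in $u$ defines a solution. In (b), add $\ell(C+1)$ to this solution. ∎

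Our reductions start from two known results.

**Theorem 2 (Tiling [10, Thm. 2.2]).** *There are a fixed finite set $\mathcal T$, relations $\mathcal H,\mathcal V\subseteq\mathcal T^2$ and a tile $t_*\in\mathcal T$ for which the following problem is NEXPTIME-complete. Given $W\ge2$ in binary, can the $W\times W$ grid be filled with tiles so that all (left, right) neighbors lie in $\mathcal H$, all (lower, upper) neighbors lie in $\mathcal V$, and the four corners carry $t_*$?*

A *countdown game* has a finite state set $\Gamma$ and transitions $(\gamma,k,\gamma')$ with integers $k\ge1$. In configuration $(\gamma,c)$, Player 1 picks some $k\le c$ that labels a transition from $\gamma$. Player 2 picks such a transition, and play continues in $(\gamma',c-k)$. Play stops when Player 1 cannot move, and Player 1 wins if $c=0$ at that point.

**Theorem 3 (Countdown Games [11]).** *With numbers in binary, deciding whether Player 1 wins from a given configuration is EXPTIME-complete.*

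We also use that $\mathrm{NP}\ne\mathrm{NEXPTIME}$, by the nondeterministic time hierarchy theorem [12].

### B. Network Calculus Background

Time is continuous. Let $\mathcal F_0^\uparrow$ be the set of non-decreasing functions $f:[0,\infty)\to\mathbb R$ with $f(0)=0$, and let $f\otimes g(t)=\inf_{0\le s\le t}\{f(t-s)+g(s)\}$.

A *staircase* is an integer-valued $f\in\mathcal F_0^\uparrow$ with $f(t)=f(\lceil t\rceil)$. For minimal arrival curves we require $f(t)=f(\lfloor t\rfloor)$ instead. As usual in NC tools [9], staircases are ultimately pseudo-periodic: $f(t+P)=f(t)+c$ for all $t>t_0$. They are encoded by the integers $t_0,P,c$ and the list of steps up to $t_0+P$, all in binary. The *rate* of $f$ is $c/P$.

**Definition 4 (Instance).** An instance with $p$ cross flows consists of the following staircases:

- a service curve $\beta$;
- maximal and minimal arrival curves $\overline\alpha,\underline\alpha$ for the foi;
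- maximal arrival curves $\alpha_1,\dots,\alpha_p$ for the cross flows.

We set $\alpha_j(t)=0$ for $t<0$, $\alpha_\times=\sum_j\alpha_j$, and

$$a(t)=\begin{cases}\underline\alpha(t),&t\ge0,\\-\overline\alpha(-t),&t<0.\end{cases}$$

Instances are promised to satisfy three conditions:

1. Each $\alpha_j$ is sub-additive.
2. The function $a$ is super-additive on $\mathbb Z$, and $\underline\alpha$ is unbounded.
3. The rate of $\beta$ exceeds that of $\overline\alpha+\alpha_\times$.

We denote the encoding length by $n$.

Condition 2 makes the two curves of the foi consistent with each other. It implies $a(-1)\le-1$, since $a(-1)=0$ would make $a$ constant. A foi that sends $L$ units every $P$ time units has $a(t)=L\lfloor t/P\rfloor$ and satisfies the condition.

**Definition 5 (Worst Case).** A *trajectory* consists of arrivals and departures $A_j,D_j\in\mathcal F_0^\uparrow$ with $D_j\le A_j$ for $0\le j\le p$, where flow $0$ is the foi. For all $s\le t$ and $j\ge1$, we require

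$$\underline\alpha(t-s)\le A_0(t)-A_0(s)\le\overline\alpha(t-s),\qquad A_j(t)-A_j(s)\le\alpha_j(t-s).$$

The aggregates $A=\sum_{j\ge0}A_j$ and $D=\sum_{j\ge0}D_j$ must satisfy $D\ge A\otimes\beta$. The worst-case delay $\mathrm{WCD}$ and worst-case backlog $\mathrm{WCB}$ are the suprema, over all trajectories and times, of

$$d(t)=\inf\{\tau\ge0\mid A_0(t)\le D_0(t+\tau)\}\quad\text{and}\quad q(t)=A_0(t)-D_0(t).$$

The MinAC analysis uses the residual curve $\xi(t)=\inf_{s\ge t}\{\beta(s)-\alpha_\times(s)\}$, the largest non-decreasing function below $\beta-\alpha_\times$. Its delay and backlog bounds [1] are

$$d^{\rm mac}=z(\underline\alpha,\xi)\vee h(\overline\alpha,\xi),\qquad q^{\rm mac}=\sup_{t\ge0}\{\overline\alpha(t)-\xi(t)\}\wedge\sup_{t\ge0}\overline\alpha(t),$$

where

$$z(\underline\alpha,\xi)=\inf\{\tau\ge0\mid\underline\alpha\otimes\xi(\tau)\ge0\},$$

$$h(\overline\alpha,\xi)=\inf\{\tau\ge0\mid\overline\alpha(t)\le\xi(t+\tau)\text{ for all }t\ge0\}.$$

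## III. Limits to Improving NC Performance Bounds for Negative Service Curves

We first express the worst-case delay in terms of the cross traffic alone. We then encode constraints in the arrival curves and derive the lower bound.

### A. Blocking the Flow of Interest

**Definition 6 (Blocking).** A sequence $x_j:\mathbb Z\to\mathbb R$ is *conforming* if $x_j(w)-x_j(u)\le\alpha_j(w-u)$ for all $u,w\in\mathbb Z$. In particular, it is non-decreasing. Given conforming $x_1,\dots,x_p$, an integer $s\ge1$ *blocks* the integer *slot* $u\ge0$ if

$$\sum_{j=1}^p\bigl(x_j(u)-x_j(u-s)\bigr)>\beta(s)+a(u-s).\tag{1}$$

An integer $s\ge1$ is a *step end* if $\beta(s)<\beta(s+1)$. A step end is *critical* if $\beta(s)<\overline\alpha(s)+\alpha_\times(s)$.

Increasing $s$ to the end of its step preserves (1). Moreover, (1) implies $\alpha_\times(s)>\beta(s)-\overline\alpha(s)$. Hence every blocked slot is blocked by a critical step end.

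**Lemma 7 (Delay and Blocking).** *For an integer $\ell\ge1$, the following are equivalent:*

*(a) Some trajectory has $D_0(t+\ell-1)<A_0(t)$ for some $t$.*

*(b) For some conforming sequences, all slots $0,\dots,\ell-1$ are blocked.*

*(c) $\mathrm{WCD}\ge\ell$.*

*If the sequences in (b) are integer-valued, then also $\mathrm{WCB}\ge\underline\alpha(\ell-1)+1$.*

*Proof.* (c)⇒(a) follows from the definition of $d(t)$.

(a)⇒(b). Extend all arrivals by $0$ to negative times. Put $x_j(u)=A_j(t+u)$ and $X=\sum_{j\ge1}A_j$. For $0\le u<\ell$,

$$A\otimes\beta(t+u)\le D(t+u)<A_0(t)+X(t+u).$$

So some real $s\ge0$ satisfies

$$A_0(t+u-s)+X(t+u-s)+\beta(s)<A_0(t)+X(t+u).$$

This fails for $s=0$, and it remains true when $s$ is rounded up. Since $A_0(t+u-s)-A_0(t)\ge a(u-s)$, we obtain (1).

(b)⇒(c). Fix a blocking $s$ for each slot. Let $t_0$ be an integer larger than all of them, and let $\zeta\in(0,1]$ be at most the smallest slack in (1). Put $x_0=a$ and

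$$A_j(t)=x_j(\lceil t\rceil-t_0)-x_j(-t_0),\qquad0\le j\le p.$$

Super-additivity gives $a(w-u)\le a(w)-a(u)\le-a(u-w)$. Together with $\lfloor t'-t\rfloor\le\lceil t'\rceil-\lceil t\rceil\le\lceil t'-t\rceil$, this shows that all arrival curves are respected.

Let $D_j=A_j$ for $j\ge1$. Let $D_0(t)=A_0(t_0)-\zeta$ if $0\le\lceil t\rceil-t_0<\ell$, and $D_0(t)=A_0(t)$ otherwise. Since $a(-1)\le-1$, we have $D_0\in\mathcal F_0^\uparrow$, and clearly $D_0\le A_0$. If $\lceil t\rceil=t_0+u$ with $0\le u<\ell$, then the $s$ chosen for $u$ satisfies $s\le t$ and

$$A(t-s)+\beta(s)=A_0(t_0)+a(u-s)+X(t-s)+\beta(s)\le A_0(t_0)+X(t)-\zeta=D(t).$$

At all other times $D(t)=A(t)$. So we have a trajectory. It has $d(t)\to\ell$ as $t\searrow t_0-1$, and $q(t_0+\ell-1)=\underline\alpha(\ell-1)+\zeta$. For integer-valued sequences we can take $\zeta=1$. ∎

Already $\mathrm{WCD}>\ell-1$ implies (a). So a finite $\mathrm{WCD}$ is an integer.

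**Lemma 8 (The MinAC Bound).** *The bound $d^{\rm mac}$ is the least integer $u\ge0$ such that $\alpha_\times(s)\le\beta(s)+a(u-s)$ for all step ends $s$.*

*Proof.* The conditions defining $z$ and $h$ both persist when $\tau$ increases. So $d^{\rm mac}$ is the infimum of those $\tau$ that satisfy both, that is,

$$\xi(s)\ge-a(\tau-s)\quad\text{for all real }s\ge0.$$

The right-hand side is non-decreasing in $s$, so we may replace $\xi$ by $\beta-\alpha_\times$. The resulting condition holds at $s=0$, and on each step of $\beta$ it is strongest at the step end. For integer $s$, it depends only on $\lfloor\tau\rfloor$. ∎

Thus $d^{\rm mac}$ is the first slot that no cross traffic can block. In contrast, $\mathrm{WCD}$ is the length of the longest initial run of slots that can be blocked *simultaneously*.

The next lemma lets us specify traffic on a finite interval $V$ of integers only. For $y_j:V\to\mathbb R$, define

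$$\hat y_j(u)=\max_{w\in V}\{y_j(w)-\alpha_j(w-u)\}\qquad(u\in\mathbb Z),$$

$$\mu_j(u,s)=\min_{w\in V}\{y_j(u)-y_j(w)+\alpha_j(s+w-u)\}\qquad(u\in V).$$

**Lemma 9 (Extension).** *The sequence $\hat y_j$ is conforming, and $\hat y_j(u)-\hat y_j(u-s)\ge\mu_j(u,s)$ for $u\in V$. Conversely, if $y_j$ is the restriction of a conforming $x_j$, then $x_j(u)-x_j(u-s)\le\mu_j(u,s)$.*

*Proof.* Since $\alpha_j$ is non-decreasing, its extension by $0$ is sub-additive on all of $\mathbb Z$. So each term of the maximum is conforming as a function of $u$, and hence so is the maximum. For $u\in V$ we have $\hat y_j(u)\ge y_j(u)$ and $\mu_j(u,s)=y_j(u)-\hat y_j(u-s)$. The converse follows from $x_j(w)-x_j(u-s)\le\alpha_j(s+w-u)$. ∎

### B. Encoding Rules in Arrival Curves

**Definition 10 (Rule System).** A rule system with $p$ *tracks* is a list of rules $f_1,\dots,f_m$. Rule $f_i$ maps finitely many non-zero integers $e$, its *offsets*, to vectors $f_i(e)=(f_{ij}(e))_j\in\mathbb Z^p$.

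A *solution of length $\ell$* consists of an interval $V$ of $\ell$ integers, a map $\phi:V\to\mathbb R^p$, and a rule $i(u)$ for each $u\in V$. It must satisfy, componentwise,

$$\phi(u+e)-\phi(u)\le f_{i(u)}(e)$$

for every offset $e$ of rule $i(u)$ with $u+e\in V$. We let $\Lambda$ be the supremum of the lengths of solutions.

Solutions can be shifted and restricted to subintervals.

We now turn a rule system into arrival curves. Let $r\ge1$ and $C\ge1$ be integers that bound the absolute values of the offsets and of the entries $f_{ij}(e)$, respectively. Choose integers

$$Z\ge3\vee(r+1),\qquad P\ge Z+r,\qquad\theta\in\{0,1\}.$$

Put $s_i=\theta+iP$ and $K=Z^3C$, and choose an integer $M\ge K(s_m+P)$. Set $f_i(0)=0$.

We *mark* the point $1$ and all points $s_i+e$, where $1\le i\le m$ and $e$ is $0$ or an offset of rule $i$. These points are distinct, since $P>2r$ and $s_1-r>1$. Define

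$$\alpha_j(1)=M+K,\qquad\alpha_j(s_i+e)=M+K(s_i+e)+Z^2f_{ij}(e).\tag{2}$$

At any other $t>0$, the curve $\alpha_j$ takes its value at the next marked point. After the last marked point, it equals $M+K(s_m+Z)$.

Since $K>2Z^2C$, the curve increases strictly just after every marked point. Its values on $(0,\infty)$ lie in $[M,2M]$, so it is sub-additive. Every unmarked integer $k$ with $1\le k<s_m+Z$ satisfies

$$\alpha_j(k)\ge M+K(k+1)-Z^2C=M+Kk+Z^2(Z-1)C.\tag{3}$$

The purpose of (2) is that a flow can exhaust its allowance on the window $(u-s_i,u]$ only by obeying rule $i$ at $u$.

**Lemma 11 (Rules as Cross Traffic).** *Let $V$ be an interval of $\ell\le Z$ integers.*

*(a) If $\Lambda\ge\ell$, there are $y_j:V\to\mathbb Z$ with the following property. For each $u\in V$, some $i\in\{1,\dots,m\}$ satisfies $\hat y_j(u)-\hat y_j(u-s_i)\ge M+Ks_i$ for all $j$.*

*(b) Let $x_1,\dots,x_p$ be conforming. Suppose that for each $u\in V$, some $i\in\{1,\dots,m\}$ satisfies*

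$$\sum_j\bigl(x_j(u)-x_j(u-s_i)\bigr)>p(M+Ks_i)-Z.$$

*Then $\Lambda\ge\ell$.*

*Proof.* (a) Fix the rules of a solution on $V$. By Lem. 1(a), applied to each track, we may assume that $\phi_j$ takes integer values in $[-(Z-1)C,0]$. Put $y_j(u)=Ku+Z^2\phi_j(u)$.

Let $u,w\in V$, $i=i(u)$ and $k=s_i+w-u$. Since $|w-u|<Z$ and $P\ge Z+r$, we have $1<k<s_m+Z$, and $k$ is not marked by any other rule. Using (2) if $k$ is marked and (3) otherwise, we get

$$\alpha_j(k)\ge M+Kk+Z^2\bigl(\phi_j(w)-\phi_j(u)\bigr)=M+Ks_i+y_j(w)-y_j(u).$$

Hence $\mu_j(u,s_i)\ge M+Ks_i$, and Lem. 9 gives the claim.

(b) Each summand is at most $\alpha_j(s_i)=M+Ks_i$, so each exceeds $M+Ks_i-Z$. For an offset $e$ of rule $i$, we subtract this from $x_j(u+e)-x_j(u-s_i)\le\alpha_j(s_i+e)$ and obtain

$$x_j(u+e)-x_j(u)<Ke+Z^2f_{ij}(e)+Z.$$

So $\phi_j(u)=(x_j(u)-Ku)/Z^2$ satisfies $\phi_j(u+e)-\phi_j(u)<f_{ij}(e)+1/\ell$. Lem. 1(a) yields an exact solution on every track, with the same choice of rules. ∎

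We complete the instance with the unit periodic foi and a standard stair function [2] as service curve:

$$\overline\alpha(t)=\lceil t\rceil,\qquad\underline\alpha(t)=\lfloor t\rfloor,\qquad\beta(t)=B\left\lceil\frac{t+J}{P}\right\rceil\quad(t>0).\tag{4}$$

**Proposition 12 (Embedding).** *Given a rule system with $p$ tracks, $\theta\in\{0,1\}$, and $Z\ge3\vee(r+1)$ with $Z\equiv\theta\pmod p$, one can construct in polynomial time an instance of the form (4) with $p$ cross flows such that $d^{\rm mac}=q^{\rm mac}=Z$ and*

$$\Lambda\wedge Z\;\le\;\mathrm{WCB}\;\le\;\mathrm{WCD}\;\le\;(\Lambda+\theta)\wedge Z.$$

*The instance has $m+\theta$ critical step ends. If $\theta=1$, then $\xi(1)<0$ and $z(\underline\alpha,\xi)=Z$.*

*Proof.* Use the curves (2) with

$$P=2Z,\qquad B=(pK+1)P,\qquad J=p(m+2)P-\theta,$$

$$M=(m+2)B+\frac{Z-\theta}{p}-K\theta.$$

Then $M\ge(m+2)KP-K\ge K(s_m+P)$, and the conditions of Def. 4 hold. The step ends are the $s_i$ with $i\ge1-\theta$. Substitution gives

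$$\beta(s_i)=p(M+Ks_i)+s_i-Z.$$

Therefore $s_i$ blocks $u$ if and only if

$$\sum_j\bigl(x_j(u)-x_j(u-s_i)\bigr)>p(M+Ks_i)-Z+u.\tag{5}$$

For $1-\theta\le i\le m$, we have $\alpha_\times(s_i)=p(M+Ks_i)$. For $i>m$, we have $s_i\ge s_m+2Z$ and hence $\alpha_\times(s_i)\le p(M+Ks_i)-Z$. So exactly the step ends with $i\le m$ are critical.

*The MinAC bounds.* Lem. 8 gives $d^{\rm mac}=Z$. Also,

$$q^{\rm mac}=\sup_{t\ge0}\{\lceil t\rceil+\alpha_\times(t)-\beta(t)\}=Z,$$

because the supremum is attained at a step end. If $\theta=1$, then $\xi(1)\le1-Z$. In this case $\underline\alpha\otimes\xi(\tau)\le\lfloor\tau-1\rfloor+1-Z<0$ for $1\le\tau<Z$, so $z(\underline\alpha,\xi)=Z$.

*First inequality.* Apply Lem. 11(a) with $\ell=\Lambda\wedge Z$ and $V=\{0,\dots,\ell-1\}$. By (5), the integer-valued sequences $\hat y_j$ block all slots in $V$. Lem. 7 gives $\mathrm{WCB}\ge\ell$.

*Second inequality.* Let $\ell=\mathrm{WCD}$. Statement (a) of Lem. 7 fails for $\ell+1$, so $D_0(t)\ge A_0((t-\ell)\vee0)$ at all times. Hence $q(t)\le\overline\alpha(\ell)=\ell$.

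*Third inequality.* Again let $\ell=\mathrm{WCD}$. Slot $Z$ cannot be blocked, so $\ell\le Z$. Take sequences that block the slots $0,\dots,\ell-1$.

Suppose that $\theta=1$ and that $s_0=1$ blocks one of these slots $u\ge1$. Let $s_i$ block $u-1$. Adding the two instances of (5) gives

$$\sum_j\bigl(x_j(u)-x_j(u-1-s_i)\bigr)>2p(M+K)-2Z\ge2pM.$$

This contradicts $\alpha_j\le2M$. So for either value of $\theta$, each of the slots $\theta,\dots,\ell-1$ is blocked by some $s_i$ with $1\le i\le m$. Lem. 11(b) gives $\Lambda\ge\ell-\theta$. ∎

### C. The Lower Bound

Rules impose only inequalities. With two tracks that mirror each other, they impose equations, and equations suffice to describe tilings.

**Lemma 13 (Tilings as Rules).** *Given $W\ge2$, let $N=W^2$. One can construct in polynomial time a rule system with two tracks such that $\Lambda=\infty$ if the grid of Thm. 2 can be tiled, and $\Lambda\le2N$ otherwise. The number of rules is independent of $W$. Moreover, $r=N$ and $C=N^{O(1)}$.*

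*Proof.* We list the grid row by row and repeat the list periodically. A *letter* is an element of $\Sigma=\mathcal T\times\{0,1,2\}$, that is, a tile with an auxiliary color. Conditions involving $\mathcal H$, $\mathcal V$ or $t_*$ refer to the tile. Let $\kappa:\Sigma\to\{2^1,\dots,2^{|\Sigma|}\}$ be a bijection. A non-zero difference $\kappa(\sigma')-\kappa(\sigma)$ determines both letters.

Put $Q=2^{|\Sigma|+2}N^2$ and

$$\langle k_0,k_1,k_2\rangle=k_0+Qk_1+Q^2k_2.$$

This map is linear. It is injective on integer triples with $|k_0|,|k_1|<Q/2$, which covers all triples below.

There is one rule for each choice of letters $\sigma^-,\sigma,\sigma^+,\sigma^\uparrow$ and bits $\chi^-,\chi,\omega^-,\omega,\eta$ that satisfies:

- **(R1)** $\sigma^+\ne\sigma$ and $\omega\le\chi$.
- **(R2)** If $\chi=0$, then $(\sigma,\sigma^+)\in\mathcal H$. If $\eta=0$, then $(\sigma,\sigma^\uparrow)\in\mathcal V$.
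- **(R3)** If $\omega=1$, then $\sigma,\sigma^+,\sigma^\uparrow$ carry $t_*$. If $\chi^-=\eta=1$, then $\sigma$ carries $t_*$.

The superscripts $-,+,\uparrow$ stand for the positions $u-1,u+1,u+W$. The bit $\chi$ is meant to flag the last cell of a row, $\omega$ the last cell of the grid, and $\eta$ the last row. The rule has offsets $1,-1,W,N$ and values $f(e)=(g(e),-g(e))$, where

$$\begin{aligned}
g(1)&=\langle\kappa(\sigma^+)-\kappa(\sigma),\;1-W\chi,\;1-N\omega\rangle,\\
g(-1)&=-\langle\kappa(\sigma)-\kappa(\sigma^-),\;1-W\chi^-,\;1-N\omega^-\rangle,\\
g(W)&=\langle\kappa(\sigma^\uparrow)-\kappa(\sigma),\;0,\;W-N\eta\rangle,\\
g(N)&=0.
\end{aligned}$$

*From a tiling to solutions.* For $u\equiv k+Wl\pmod N$ with $0\le k,l<W$, let $\sigma_u$ carry the tile in column $k$ and row $l$. Take its color from a proper 3-coloring of the $N$-cycle. Put

$$\phi_1(u)=\langle\kappa(\sigma_u),\;u\bmod W,\;u\bmod N\rangle,\qquad\phi_2=-\phi_1.$$

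At every $u\in\mathbb Z$, the intended letters and bits satisfy (R1)–(R3), and their rule holds with equality. Hence $\Lambda=\infty$.

*From a solution to a tiling.* Take a solution on $V=\{1,\dots,2N+1\}$, and give the data of the rule at $u$ the subscript $u$. Adding the two tracks at the offsets $\pm1$ shows that $\phi_1+\phi_2$ is constant. Hence

$$\phi_1(u+e)-\phi_1(u)=g_u(e)$$

for each of the four offsets whenever $u,u+e\in V$.

In particular, $g_u(1)=-g_{u+1}(-1)$. This gives $\chi^-_{u+1}=\chi_u$ and, by (R1), $\sigma_u^+=\sigma_{u+1}$. Summing unit steps then yields, for $e\in\{W,N\}$ and $u,u+e\in V$,

$$g_u(e)=\Bigl\langle\kappa(\sigma_{u+e})-\kappa(\sigma_u),\;\;e-W\sum_{w=u}^{u+e-1}\chi_w,\;\;e-N\sum_{w=u}^{u+e-1}\omega_w\Bigr\rangle.$$

Comparing this with the definition of $g_u(W)$ gives

$$\sigma_u^\uparrow=\sigma_{u+W},\qquad\sum_{w=u}^{u+W-1}\chi_w=1,\qquad\eta_u=\sum_{w=u}^{u+W-1}\omega_w.$$

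Comparing it with $g_u(N)=0$ gives $\sum_{w=u}^{u+N-1}\omega_w=1$.

So some $u_0\le N$ has $\omega_{u_0}=1$, and then $\chi_{u_0}=1$ by (R1). Place the tile of position $u=u_0+1+k+Wl$ in cell $(k,l)$. The identities above show that:

- $\chi_u=1$ exactly when $k=W-1$;
- $\omega_u=1$ exactly when $k=l=W-1$;
- $\eta_u=0$ when $l<W-1$, and $\eta_u=\chi_u^-=1$ in cell $(0,W-1)$.

By (R2), all neighbors are compatible. Applying (R3) at $u_0$ puts $t_*$ in the cells $(0,0)$ and $(W-1,0)$. Applying it in the other two corners puts $t_*$ there as well. ∎

**Theorem 14 (Hardness of Improving the Bounds).** *Fix $\varepsilon\in(0,1)$. Consider instances of the form (4) with two cross flows, a partially negative residual curve, and*

$$d^{\rm mac}=z(\underline\alpha,\xi)=q^{\rm mac}=:Z.$$

*It is NEXPTIME-hard to distinguish*

$$\mathrm{WCD}=\mathrm{WCB}=Z\qquad\text{from}\qquad\mathrm{WCB}\le\mathrm{WCD}\le Z^\varepsilon.$$

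*This holds even if $n=O(\log Z)$ and both the number of critical step ends and the number of steps of $\alpha_1,\alpha_2$ are bounded by an absolute constant.*

*Proof.* Apply Prop. 12 to the rule system of Lem. 13, with $p=2$, $\theta=1$ and the odd number $Z=(2N+1)^{\lceil1/\varepsilon\rceil}$. If a tiling exists, both worst-case values equal $Z$. Otherwise, both are at most $2N+1\le Z^\varepsilon$. The number of rules is constant, so the instance consists of a constant number of integers, each at most $Z^{O(1)}$. The claim follows from Thm. 2. ∎

**Corollary 15 (No Efficient Improvement).** *Fix $\varepsilon\in(0,1)$ and an analysis of one of the following kinds:*

*(a) a polynomial-time algorithm that outputs an upper bound on $\mathrm{WCD}$;*

*(b) a sound system of certificates for such bounds, where bound and certificate have polynomial length and are checked in polynomial time;*

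*(c) a polynomial-time construction of a rational mixed-integer linear program whose maximum is such a bound.*

*Then on infinitely many instances of Thm. 14 with $\mathrm{WCD}\le Z^\varepsilon$, the analysis yields no bound below $d^{\rm mac}=Z$. The same holds for the backlog. Furthermore, there is a constant $c>0$ such that no polynomial-time algorithm approximates $\mathrm{WCD}$ or $\mathrm{WCB}$ within a factor $2^{cn}$ on instances with two cross flows.*

*Proof.* Suppose that there were only finitely many such instances. With finitely many exceptions, the analysis would then yield a bound below $Z$ exactly when no tiling exists.

In (b), which includes (a), the tiling problem would lie in coNP. Then $\mathrm{NEXPTIME}\subseteq\mathrm{coNP}\subseteq\mathrm{EXPTIME}$, so these classes coincide and are closed under complement. This gives $\mathrm{NEXPTIME}=\mathrm{NP}$, a contradiction.

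In (c), the existence of a feasible point with objective at least $Z$ is a mixed-integer feasibility problem and thus lies in NP [13]. So the tiling problem would lie in NP, which is the same contradiction. The backlog is treated identically.

Finally, take $\varepsilon=1/2$. Since $n=O(\log Z)$, a small enough $c>0$ gives $2^{2cn}<\sqrt Z$. An approximation within $2^{cn}$ would then decide the tiling problem in polynomial time. ∎

The service curve (4) is sub-additive, so the barrier also holds in the setting of [4]. We close this section with matching upper bounds on the complexity.

**Proposition 16 (Exact Analysis).** *Deciding whether $\mathrm{WCD}\ge\ell$, or whether $\mathrm{WCD}=d^{\rm mac}$, is in NEXPTIME. For one cross flow, both problems are in EXPTIME.*

*Proof.* Each curve differs from a linear function with its rate by at most $2^{\mathrm{poly}(n)}$. The rate of $\underline\alpha$ and the rate gap in Def. 4 are at least $2^{-\mathrm{poly}(n)}$. So the critical step ends and, by Lem. 8, $d^{\rm mac}$ are at most $2^{\mathrm{poly}(n)}$ and can be computed in exponential time. It remains to decide $\mathrm{WCD}\ge\ell$ for an integer $\ell\ge1$.

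Let $S$ be the set of critical step ends and $V=\{0,\dots,\ell-1\}$. If $S$ is empty, then $\mathrm{WCD}=0$. Otherwise, Lems. 7 and 9 show that $\mathrm{WCD}\ge\ell$ exactly when there are $y_j:V\to\mathbb R$ and $s(u)\in S$ with

$$\sum_j\mu_j(u,s(u))>\beta(s(u))+a(u-s(u))\quad\text{for all }u\in V.$$

Guess $s(\cdot)$, and replace each minimum $\mu_j$ by a variable that is at most each of its terms. This leaves a linear feasibility problem of exponential size.

For $p=1$, put $c(u,s,w)=\alpha_1(s+w-u)-\beta(s)-a(u-s)$, and let $C$ be the largest absolute value of these integers. The condition reads $y(w)-y(u)<c(u,s(u),w)$ for all $u,w\in V$. By Lem. 1(b), it can be met exactly when some $y\in[0,\ell(C+1)]^V$ satisfies $y\ge F(y)$, where

$$F(y)(u)=\min_{s\in S}\max_{w\in V}\{y(w)-c(u,s,w)\}+1/\ell.$$

We use the value iteration known from energy games [14]: start from $y=0$ and repeat $y\leftarrow y\vee F(y)$. As $F$ is monotone, the iterates stay below every non-negative solution. Their entries are multiples of $1/\ell$. So within $\ell^3(C+1)+1$ rounds, they either become stationary at a solution or leave the box. ∎

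With Thm. 14, exactness of the MinAC delay bound is therefore NEXPTIME-complete for two cross flows.

## IV. Patterns of Application

We consider two further settings. The first has a service curve with positive latency that arises from flow control. In the second, a substantial improvement of the MinAC bound is possible.

### A. Finite Shared Buffers

In [1], a buffer of size $B$ around a system with service curve $\beta'$ is modeled by the aggregate service curve $\beta'\otimes(B+\beta')^*$, where $*$ denotes the sub-additive closure. If $\beta'$ is a pure delay of length $P$, this curve is

$$\beta(t)=B\bigl(\lceil t/P\rceil-1\bigr),\qquad t>0.\tag{6}$$

The next theorem concerns analyses that describe the buffer by this service curve.

**Theorem 17 (Shared Buffers).** *Fix $\varepsilon\in(0,1/2)$. Consider instances with service curve (6), a foi of period $P$, two cross flows, and $d^{\rm mac}=3P$. It is NEXPTIME-hard to distinguish $\mathrm{WCD}\ge(3-\varepsilon)P$ from $\mathrm{WCD}\le(2+\varepsilon)P$.*

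*Proof.* Take the rule system of Lem. 13, which has $m\ge2$ rules. Build the curves (2) with

$$\theta=0,\qquad Z=(2N+1)\lceil1/\varepsilon\rceil,\qquad P=Z+N,\qquad M=K(m+1)P.$$

Set $L=2(M+KP)-1$, $B=L+2KP$ and $a(t)=L\lfloor t/P\rfloor$. The conditions of Def. 4 hold, and the step ends are $s_i=iP$ for $i\ge1$. For a slot $u$ with $k=\lfloor u/P\rfloor$, the threshold in (1) is

$$\beta(s_i)+a(u-s_i)=2KP(i-1)+L(k-1).\tag{7}$$

For $k=2$, this equals $2(M+Ks_i)-1$. That value is $\alpha_\times(s_i)-1$ for $i\le m$. It is at least $\alpha_\times(s_i)$ for $i>m$, since $P>Z$. Increasing $k$ by one raises the threshold by $L\ge1$, so Lem. 8 gives $d^{\rm mac}=3P$.

Suppose that no tiling exists. The slots $2P,\dots,2P+2N$ have $k=2$, so only step ends with $i\le m$ can block them. If all were blocked, Lem. 11(b) would give $\Lambda\ge2N+1$, contrary to Lem. 13. Hence $\mathrm{WCD}\le2P+2N\le(2+\varepsilon)P$.

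Suppose that a tiling exists. Lem. 11(a) gives sequences $\hat y_j$ that block every slot of $V=\{2P,\dots,2P+Z-1\}$. We show that $s_1=P$ blocks all earlier slots.

For $u<P$, the threshold (7) is $-L<0$. For $P\le u<2P$, it is $0$. In the latter case, let $w\in V$ and $t=w-u$, so that $1\le t\le2P$. The interval $[t,t+P)$ contains one of the marked points $s_1,s_2$, so $\alpha_j(t)<\alpha_j(t+P)$. Each term of the maximum defining $\hat y_j(u)$ thus exceeds the corresponding term for $\hat y_j(u-P)$. Hence $\hat y_j(u)>\hat y_j(u-P)$, and $u$ is blocked.

Lem. 7 now gives $\mathrm{WCD}\ge2P+Z=3P-N\ge(3-\varepsilon)P$. ∎

Consequently, no polynomial-time algorithm approximates the worst-case delay of these instances within a constant factor below $3/2$.

### B. Systems With a Single Cross Flow

With one cross flow, the mirrored tracks of Lem. 13 are unavailable. Exact analysis nevertheless remains intractable.

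**Theorem 18 (One Cross Flow).** *For instances with one cross flow, deciding whether $\mathrm{WCD}=d^{\rm mac}$ is EXPTIME-complete. This holds already for instances of the form (4).*

*Proof.* Membership is Prop. 16. For hardness, take a countdown game with initial configuration $(\gamma_0,c_0)$, where $c_0\ge1$. We pack state and counter into one integer, as has been done for robot games [15].

Add a state $\bot$, number all states from $0$ to $|\Gamma|$, and put $[\gamma,c]=1+c+(c_0+1)\gamma$ for $0\le c\le c_0$. These positions fill $V=\{1,\dots,\ell\}$, where $\ell=(|\Gamma|+1)(c_0+1)$.

We build a rule system with one track. Every rule has the offsets $\pm1$ with constant $1$, so any solution on $V$ satisfies $|\phi(u)-\phi(w)|<\ell$. If an offset receives several constants, we keep the smallest.

To *confine* a rule to $\{u_1,\dots,u_2\}$, we add the offset $-u_2$ if $u_2<\ell$, and the offset $\ell+1-u_1$ if $u_1>1$. Both get the constant $-\ell$. Inside the chosen range, these offsets lead out of $V$ and impose nothing. Outside it, one of them stays in $V$ and cannot be satisfied.

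The rules are as follows, with $\gamma\in\Gamma$. There is a move rule for each $k\le c_0$ that labels a transition from $\gamma$.

| Rule | Confined to | Further constraints |
|---|---|---|
| win | $[\gamma,0]$ | none |
| move $k$ | $[\gamma,c]$, $k\le c\le c_0$ | $\phi[\gamma',c-k]\le\phi[\gamma,c]$ for all transitions $(\gamma,k,\gamma')$ |
| resign | $[\gamma,c]$, $1\le c\le c_0$ | $\phi[\bot,c]\le\phi[\gamma,c]$ |
| drain | $[\bot,c]$, $1\le c\le c_0$ | $\phi[\bot,c-1]\le\phi[\bot,c]$ |
| restart | $[\bot,0]$ | $\phi[\gamma_0,c_0]\le\phi[\bot,0]-1$ |

All offsets are non-zero, independent of $c$, and less than $\ell$ in absolute value.

Suppose that Player 1 wins. Let $\phi=0$ on the winning configurations and $\phi=1$ elsewhere. Use win or a winning move on the winning configurations, resign on the losing ones, and drain or restart on the positions of $\bot$. This is a solution of length $\ell$.

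Conversely, take a solution on $V$ and let Player 1 follow its rules from $(\gamma_0,c_0)$. The value of $\phi$ never increases along the play. If the play reached a position that resigns, then

$$\phi[\gamma_0,c_0]\ge\phi[\bot,0]\ge\phi[\gamma_0,c_0]+1,$$

which is impossible. So Player 1 can move until the counter is $0$, and wins.

Thus Player 1 wins exactly when $\Lambda\ge\ell$. Prop. 12 with $p=1$, $\theta=0$ and $Z=\ell$ gives $\mathrm{WCD}=\Lambda\wedge\ell$ and $d^{\rm mac}=\ell$. The claim follows from Thm. 3. ∎

Approximation behaves differently. Let $S$ be a non-empty finite set of step ends that contains all critical ones. For $s\in S$ and an integer $\rho\ge0$, put

$$G_{s,\rho}(e)=\alpha_1(s+e)-\beta(s)-a(\rho-s).$$

Let $\rho_s$ be the least $\rho\ge0$ for which no real $\lambda$ satisfies

$$\lambda e<G_{s,\rho}(e)\quad\text{for all integers }|e|\le\rho.\tag{8}$$

Taking $e=0$ and using Lem. 8 shows that $\rho_s\le d^{\rm mac}$. Let $\rho^*=\max_{s\in S}\rho_s$.

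**Theorem 19 (Approximation for One Cross Flow).** *Every instance with one cross flow satisfies*

$$\rho^*\;\le\;\mathrm{WCD}\;\le\;\rho^*+2\sum_{s\in S}\rho_s\;\le\;(2|S|+1)\,\mathrm{WCD}.$$

*Given the instance and $S$, the numbers $\rho_s$ are computable in polynomial time.*

*Proof.* Suppose that $\rho_s\ge1$, and let $\lambda$ satisfy (8) for $\rho=\rho_s-1$. Put $y_1(u)=\lambda u$ on $V=\{0,\dots,\rho\}$. For $u\in V$, (8) gives

$$\mu_1(u,s)>\beta(s)+a(\rho-s)\ge\beta(s)+a(u-s).$$

By Lems. 9 and 7, $\mathrm{WCD}\ge\rho_s$. This proves the first inequality, and the last one follows from it.

For the middle inequality, write $G_s=G_{s,\rho_s}$. For each $s\in S$, there are a real $\lambda_s$ and integers $-\rho_s\le e_s^-\le0\le e_s^+\le\rho_s$ with

$$G_s(e_s^-)\le\lambda_se_s^-\quad\text{and}\quad G_s(e_s^+)\le\lambda_se_s^+.$$

Indeed, if $G_s(0)\le0$, take all three numbers to be $0$. Otherwise $\rho_s\ge1$, and the failure of (8) means

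$$\min_{0<e\le\rho_s}G_s(e)/e\;\le\;\max_{-\rho_s\le e<0}G_s(e)/e.$$

Then take the two extremal offsets and any $\lambda_s$ between the two values.

Suppose that a conforming $x$ blocks all slots from $0$ to $\rho^*+2\sum_s\rho_s$. Choose integers $0\le\nu_s\le2\rho_s$ that minimize

$$\Psi(\nu)=x\Bigl(\rho^*+\sum_s\nu_s\Bigr)-\sum_s\lambda_s\nu_s.$$

The slot $u=\rho^*+\sum_s\nu_s$ is blocked by some $s\in S$. Let $e=e_s^+$ if $\nu_s\le\rho_s$, and $e=e_s^-$ otherwise. Then $0\le\nu_s+e\le2\rho_s$. Conformance, (1) and $u\ge\rho_s$ give

$$x(u+e)-x(u)<\alpha_1(s+e)-\beta(s)-a(u-s)\le G_s(e)\le\lambda_se.$$

So replacing $\nu_s$ by $\nu_s+e$ strictly lowers $\Psi$, a contradiction. Lem. 7 and the integrality of $\mathrm{WCD}$ give the middle inequality.

Finally, (8) only becomes harder to satisfy as $\rho$ grows, so binary search finds $\rho_s$. Each test needs $G_{s,\rho}(0)$ and the extreme values of $G_{s,\rho}(e)/e$ over the positive and the negative range. On a step of $\alpha_1$, clipped to the range, these are attained at an end. Over the periodic repetitions of such an end, the ratio is monotone, so the first and last repetitions suffice. This leaves polynomially many candidates. ∎

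The gain over the MinAC bound can be arbitrarily large. The single rule $f(1)=f(-1)=-1$ has $\Lambda=1$. Prop. 12 with $\theta=1$ turns it into an instance with two critical step ends, $\mathrm{WCD}\le2$ and $d^{\rm mac}=Z$, for any $Z\ge3$. On this instance, Thm. 19 gives a bound of at most $10$.

## V. Conclusion

We studied how far the MinAC bounds can be improved at one min-plus server under blind multiplexing, with binary-encoded staircase curves. With two cross flows, deciding whether the delay bound is exact is NEXPTIME-complete. Every polynomial-time analysis leaves the delay and backlog bounds unimproved on infinitely many instances where they are exponentially loose. With one cross flow, the exact problem is EXPTIME-complete, but a given bounded set of critical steps allows a constant-factor approximation of the delay.

The lower bounds use large numbers and non-concave cross-traffic curves. They do not address instances built from token buckets and rate-latency curves. We leave open whether a comparable barrier exists for a rate-latency server, and whether one cross flow admits an efficient constant-factor bound regardless of the number of critical steps.

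## References

[1] A. Hamscher, V.-C. Constantin, and J. B. Schmitt, "Extending network calculus to deal with partially negative and decreasing service curves," arXiv:2403.18042, 2024. Conference version: "Extending network calculus to deal with min-plus service curves in multiple flow scenarios," *IEEE RTAS*, 2024.

[2] J.-Y. Le Boudec and P. Thiran, *Network Calculus*. Springer, 2001.

[3] A. Bouillard, M. Boyer, and E. Le Corronc, *Deterministic Network Calculus: From Theory to Practical Implementation*. Wiley-ISTE, 2018.

[4] A. Bouillard, "Sub-additive service curves in the Network Calculus analysis," arXiv:2604.18370, 2026.

[5] J. B. Schmitt, F. A. Zdarsky, and M. Fidler, "Delay bounds under arbitrary multiplexing: When network calculus leaves you in the lurch…," *IEEE INFOCOM*, 2008.

[6] A. Bouillard, L. Jouhet, and É. Thierry, "Tight performance bounds in the worst-case analysis of feed-forward networks," *IEEE INFOCOM*, 2010.

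[7] A. Bouillard and G. Stea, "Exact worst-case delay in FIFO-multiplexing feed-forward networks," *IEEE/ACM Transactions on Networking*, vol. 23, 2015.

[8] F. Eisenbrand and T. Rothvoß, "Static-priority real-time scheduling: Response time computation is NP-hard," *IEEE RTSS*, 2008.

[9] A. Bouillard and É. Thierry, "An algorithmic toolbox for network calculus," *Discrete Event Dynamic Systems*, vol. 18, 2008.

[10] D. Gottesman and S. Irani, "The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems," *Theory of Computing*, vol. 9, 2013. arXiv:0905.2419.

[11] M. Jurdziński, F. Laroussinie, and J. Sproston, "Model checking probabilistic timed automata with one or two clocks," *Logical Methods in Computer Science*, vol. 4, no. 3, 2008.

[12] J. I. Seiferas, M. J. Fischer, and A. R. Meyer, "Separating nondeterministic time complexity classes," *Journal of the ACM*, vol. 25, 1978.

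[13] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[14] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, and J.-F. Raskin, "Faster algorithms for mean-payoff games," *Formal Methods in System Design*, vol. 38, 2011.

[15] A. Arul and J. Reichert, "The complexity of robot games on the integer line," arXiv:1301.7700, 2013.
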